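# Recovery of Typical Sparse Signals from Fixed ±1 Restricted Isometries with Exponential-Family Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rish and Grabarnik asked whether the restricted isometry property (RIP) guarantees stable sparse recovery under exponential-family noise. For worst-case signals it does not. We show that for typical signals the RIP and a large stable rank give the optimal error, up to logarithmic factors, at every signal strength and with no randomness in the matrix.

Let $A$ be any $n\times m$ matrix with $\pm1$ entries, $n\le m$, RIP constant $\delta_{3S}\le 1/2$ and stable rank $K$. Let the signal have a random support of size $S\ge\operatorname{polylog} m$ and Gaussian coefficients. Let the noise come from any known natural exponential family with parameter space $\mathbb R$. We define a truncated average Bregman divergence $\mathcal I(\Delta)$. If $K\mathcal I(\Delta)\ge S\operatorname{polylog} m$ and the signal norm is known to within $\Delta$, then thresholding followed by a short sequence of $l_1$-regularized convex programs has error $\Delta\operatorname{polylog} m$. A lower bound for all $\pm1$ matrices matches this, up to polylogarithmic factors in the error and in $n$, whenever $K\ge n/\operatorname{polylog} m$.

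## I. Introduction

The stable recovery theorem of Candès, Romberg and Tao [6] uses one deterministic property of the measurement matrix, the RIP. How the matrix was produced plays no role. Rish and Grabarnik [25] asked for a theorem of the same kind when the measurements are binary outcomes, counts, or other exponential-family variables with natural parameters $Ax^0$. The difficulty is that the information in a measurement now depends on the signal. A Bernoulli measurement is useful only if $(Ax^0)_i$ is near zero, while a Poisson measurement is most useful when $(Ax^0)_i$ is large. A strong signal thus selects a small set of informative rows, and the RIP says nothing about that set.

Subsequent work has dealt with this difficulty in several ways.

- The general theory of $l_1$-regularized generalized linear models (GLMs) [21] assumes restricted strong convexity, whose constants deteriorate as the signal grows.
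- Sharp or nearly sharp dependence on the signal strength is known for particular families with independent Gaussian or similarly regular rows. See [7], [14], [20] for logistic regression and [19] for sign measurements; Poisson regression with Gaussian design is analyzed in [17].
- For other matrices, results on quantized measurements typically add random thresholds [8], [10], [29], use Gaussian circulant structure [9], or have an error floor [1].
- Baraud and Chen [3] allow any design and any one-parameter family, but they bound a Hellinger prediction loss rather than the error in the signal.

We keep the matrix fixed and let the *signal* be random, as in the analyses of linear measurements in [5], [26] and the asymptotic universality theory of [11]. We prove that a $\pm1$ matrix satisfying the RIP condition of [6], [25] recovers typical signals as accurately as any $\pm1$ matrix with $K/\operatorname{polylog}m$ rows can, up to logarithmic factors. Here $K$ is the stable rank. This holds for every natural exponential family with parameter space $\mathbb R$, and the constants depend on neither the family nor the signal strength. The sparsity must be at least polylogarithmic, and the decoder is told the signal norm up to the target accuracy. For sign measurements no norm is needed, and the error is $(S/K)\operatorname{polylog}m$. We know of no earlier result giving such rates from deterministic hypotheses of this kind.

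The main idea is to use restricted isometry a second time, for the *transpose* of the submatrix selected by the support. This makes the entries of $Ax^0$ nearly independent in groups of size $S/\operatorname{polylog}m$. Such limited independence is too weak for a union bound over an $S$-dimensional space. It becomes sufficient once the Hermite components of degree at most four are removed, and those components can be estimated directly.

## II. Background

### A. Sparse signal recovery from noisy observations

Throughout, $A\in\{\pm1\}^{n\times m}$, $n\le m$, and $L=\log m$. We write $A_j$ for a column and $A_T$ for a set of columns. The norm $\|\cdot\|$ is Euclidean or operator, and $\|v\|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $v$ in absolute value. The entrywise product is $\circ$, and $c,C$ denote positive absolute constants.

**Definition 1.** *For $3S\le m$, the matrix $A$ satisfies the RIP if*
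$$\tfrac12 n\|z\|^2\le\|Az\|^2\le\tfrac32 n\|z\|^2\quad\text{for all $3S$-sparse } z. \tag{1}$$
*Its stable rank is $K=nm/\|A\|^2\le n$.*

Condition (1) says that $\delta_{3S}\le1/2$ for $A/\sqrt n$. It follows from the hypothesis $\delta_{3S}+3\delta_{4S}<2$ of [6], [25]. A matrix with orthogonal rows has $K=n$. If (1) holds for all $s$-sparse vectors, splitting the columns into blocks gives $K\ge s/3$.

**Definition 2.** *A typical $S$-sparse signal of strength $R$ is $x^0=R\bar x$. The support $T$ of $\bar x$ is a uniformly random set of size $S$, and $\bar x_T=g/\sqrt S$ with $g\sim N(0,I_S)$ independent of $T$.*

We put $\tau=A\bar x$ and $\theta=R\tau=Ax^0$. Each $\tau_i$ has the law of $Z\sim N(0,1)$.

### B. Exponential-family distributions and Bregman divergences

Let $P_t$ have density $e^{ty-\psi(t)}$ with respect to a nondegenerate measure on $\mathbb R$. We assume that $\psi$ is finite on all of $\mathbb R$, and write $\mu=\psi'$ for the mean. Given $x^0$, the measurements $y_i\sim P_{\theta_i}$ are independent.

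The Bregman divergence of the family is the Kullback–Leibler divergence, and its symmetrization between $P_s$ and $P_t$ is $(s-t)(\mu(s)-\mu(t))$.

**Definition 3.** *The information per measurement at resolution $\Delta$ is*
$$\mathcal I(\Delta)=\mathbb E\min\{1,\ \Delta\,[\mu(RZ+\Delta)-\mu(RZ-\Delta)]\}. \tag{2}$$

This is a nondecreasing function of $\Delta$.

### C. Results used in the proofs

**(F1)** [18, Corollary 1.5 and Theorem 6.1]. If $\sum u_iu_i^\top\preceq I$ and $\|u_i\|^2\le b$, the vectors can be split into $r$ classes whose sums have norm at most $(r^{-1/2}+b^{1/2})^2$. The indices of a symmetric matrix $M$ with zero diagonal can be split into $C\varepsilon^{-4}$ classes whose principal submatrices have norm at most $\varepsilon\|M\|$.

**(F2)** [4, Theorem 1.1]. Let $X_1,\dots,X_S$ be i.i.d. in $[-1,1]^n$, let $\delta<c$, and suppose $S\ge C\delta^{-2}k\log(en)\log^2(k/\delta)$. With probability at least $1-2e^{-\delta^2S/k}$,
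$$\sup_v\Big|\frac1S\sum_l\langle X_l,v\rangle^2-\mathbb E\langle X_1,v\rangle^2\Big|\le C\delta\big(1+\sup_v\mathbb E\langle X_1,v\rangle^2\big),$$
where $v$ ranges over $k$-sparse unit vectors.

**(F3)** [13], [27], [28]. The mean of a convex function of a sum of sampled vectors is no larger without replacement than with replacement. Under either scheme, a sum $W$ of positive semidefinite $n\times n$ matrices of norm at most $B$ satisfies $\|W\|\le C(\|\mathbb EW\|+BL)$, except with probability $m^{-10}$.

**(F4)** [16], [22], [28]. Let $g,g'$ be independent standard Gaussian vectors, and let $Q$ be a smooth map into a normed space. For $q=1,2$,
$$\mathbb E\|Q(g)-\mathbb EQ\|^q\le C\,\mathbb E\Big\|\sum_l g_l'\partial_lQ(g)\Big\|^q .$$
For symmetric matrices $M_l$ of size at most $m$, we have $\mathbb E\|\sum g_lM_l\|^2\le CL\|\sum M_l^2\|$. If $Q$ is a polynomial of degree at most four, hypercontractivity gives $\|Q(g)\|\le CL^2(\mathbb E\|Q\|^2)^{1/2}$, except with probability $m^{-10}$.

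We write $H_d$ for the monic Hermite polynomials. For jointly standard normal variables with correlation $r$, we have $\mathbb EH_d(Z)H_d(Z')=d!\,r^d$.

## III. Our Contribution

### A. Stable recovery

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $A\in\{\pm1\}^{n\times m}$, $n\le m$, satisfy (1). Let $x^0$ be a typical $S$-sparse signal of any strength $R>0$, and let the noise follow any natural exponential family with parameter space $\mathbb R$. Suppose that*
$$S\ge L^{C_0}\qquad\text{and}\qquad K\,\mathcal I(\Delta)\ge S\,L^{C_0}. \tag{3}$$
*The decoder below is given $A,y,S,R,\Delta$, the family, and a number $\hat R$ with $|\hat R-\|x^0\||\le\Delta$. With probability at least $1-1/m$ over $x^0$ and $y$, its output satisfies*
$$\|x^*-x^0\|\le L^{C_0}\Delta .$$
*It uses $\lceil L\rceil$ thresholding steps and $O(\log(2+R/\Delta))$ convex programs.*

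**Conventions.** The symbol $\Lambda$ denotes a fixed power of $L$. Its exponent may change from line to line but does not depend on $C_0$, which is chosen last. By (3), choosing $C_0$ large also makes $m$ large.

"With high probability" (w.h.p.) means with failure probability $O(Lm^{-3})$. We use $O(L)$ such events. One of them is
$$\|\tau\|_\infty\le L,\qquad \tfrac12\le\|\bar x\|\le2, \tag{4}$$
and all other events are understood to be intersected with it.

If $\Delta\ge2RL^{-C_0}$, the decoder outputs $0$, so assume otherwise. Replacing $(x^0,R,\hat R,y)$ by $(x^0/\Delta,R/\Delta,\hat R/\Delta,\Delta y)$ gives another natural exponential family and turns $\mathcal I(\Delta)$ into $\mathcal I(1)$. We call this *working in units of $\Delta$*.

**The loss.** In given units, define
$$G(y)=\int_{\mu(0)}^y\mathbf 1\{\operatorname{dist}(v,\mu(\mathbb Z))\le2\}\,dv,\qquad \nu(t)=\mathbb E_tG(y).$$
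Let $\Psi$ be a primitive of the convolution $\nu*\frac12e^{-|\cdot|}$, and put
$$w=\Psi'',\qquad N=n\,\mathbb Ew(RZ),\qquad \Phi(x)=\sum_i\big[\Psi((Ax)_i)-G(y_i)(Ax)_i\big].$$
Thus $\Phi$ is again a convex loss of GLM form. The map $G$ caps the influence of a single measurement. The convolution gives $|w'|\le w$, a self-concordance condition of the type used in [2].

**Step 1: a first estimate.** Work in units of $R/L^3$. Set
$$\kappa=R\,\mathbb E\nu'(RZ),\qquad b_i=\frac{G(y_i)-\mathbb E\nu(RZ)}{\kappa}.$$
Starting from $z=0$, perform $\lceil L\rceil$ steps of iterative hard thresholding [12], each of which keeps the $S$ largest entries of $z+A^\top(b-Az)/n$. Let $\hat T$ be the last set of indices kept, and let $\omega_0=z/\|z\|$. Treating nonlinear measurements as noisy linear ones follows [23].

**Step 2: refinement.** Work in units of $\Delta$, so that $R\ge L^{C_0}/2$. Set
$$k=\lfloor S/L^{123}\rfloor,\quad \sigma=\frac1{16L^6},\quad \lambda=\frac{N\sigma}{4L^4\sqrt k},\quad \alpha_t=\max\Big\{\frac{2^{-t}}{L^{13}},\frac{L^{13}}R\Big\}.$$
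For $t=0,\dots,\lceil\log_2R\rceil$, let $x_{t+1}$ solve
$$\min_x\ \Phi(x)+\lambda\|x_{\hat T^c}\|_1\quad\text{subject to}\quad\|Ax\|_\infty\le RL,\quad|\langle x,\omega_t\rangle-\hat R|\le R\alpha_t^2+1, \tag{5}$$
and put $\omega_{t+1}=x_{t+1}/\|x_{t+1}\|$. Output the last solution, in the original units.

*Proof of Theorem 1.* Let $\omega=\bar x/\|\bar x\|$. Lemma 8 below shows that w.h.p.
$$\|\omega_0-\omega\|\le\alpha_0,\qquad|T\setminus\hat T|=|\hat T\setminus T|\le k. \tag{6}$$
Lemma 9 replaces the tube constraint of [6], [25]. It shows that w.h.p. every $h$ with $\|h\|\le1$ and $\|h_{T^c}\|_1\le4\sqrt k$ satisfies
$$|\langle\nabla\Phi(x^0),h\rangle|\le NL^{-11}. \tag{7}$$
If in addition $\|h\|=1$, $|\langle\bar x,h\rangle|\le L^{-11}$ and $\sigma\|Ah\|_\infty\le2RL$, then
$$\Phi(x^0+\sigma h)-\Phi(x^0)-\sigma\langle\nabla\Phi(x^0),h\rangle\ge N\sigma^2/L^4. \tag{8}$$

Suppose inductively that $\|\omega_t-\omega\|\le\alpha_t$. Then $x^0$ is feasible in (5), by (4). Put $U=T\cup\hat T$ and
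$$\|v\|_*=\max\{\|v\|,\ \|v_{U^c}\|_1/(3\sqrt k)\},\qquad r_t=4L^{12}(R\alpha_t^2+1).$$
Let $x$ be feasible with $\|x-x^0\|_*>r_t$, and set $h=(x-x^0)/\|x-x^0\|_*$. By (6), $\|h_{T^c}\|_1\le4\sqrt k$. The constraints give $\sigma\|Ah\|_\infty\le2RL$ and
$$|\langle h,\omega\rangle|\le2(R\alpha_t^2+1)/r_t+\alpha_t\le L^{-12}.$$

Let $W=N\sigma^2/(4L^4)=\lambda\sigma\sqrt k$. In moving from $x^0$ to $x^0+\sigma h$, the linear term of $\Phi$ exceeds $-W$, by (7). The penalty changes by at least $\lambda\sigma(\|h_{U^c}\|_1-\sqrt k)$. There are two cases.

- If $\|h\|=1$, then (8) shows that the objective increases by more than $4W-W-W$.
- Otherwise $\|h_{U^c}\|_1=3\sqrt k$, and by convexity of $\Phi$ the objective increases by more than $2W-W$.

Since $r_t>\sigma$, convexity shows that the objective is also larger at $x$ than at $x^0$. Hence minimizers exist and satisfy $\|x_{t+1}-x^0\|\le r_t$. It follows that
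$$\|\omega_{t+1}-\omega\|\le4r_t/R=16L^{12}(\alpha_t^2+1/R)\le\alpha_{t+1},$$
which completes the induction. At the last step $R\alpha_t^2\le1$, so the error is at most $8L^{12}$ in units of $\Delta$. ∎

### B. Optimality and particular families

**Theorem 2.** *Let $A\in\{\pm1\}^{n\times m}$ be arbitrary, with $n\le m$, and let the signal and noise be as in Theorem 1. Suppose that $S\ge C$, $\Delta\le R$ and $n\mathcal I(\Delta)\le S/1000$. Then every estimator has error at least $\Delta/(4L)$ with probability at least $1/2$, even if it is given $T$ and $\|x^0\|$.*

*Proof.* Write $x^0_T=\tilde x+\varrho g'$, where $\varrho=\Delta/(L\sqrt S)$, the two Gaussian summands are independent, and $g'$ is standard. Let $\tilde\theta=A_T\tilde x$. Except with probability $2me^{-L^2/8}$, all $|\theta_i-\tilde\theta_i|$ are at most $\Delta/2$. At that cost we may generate $y_i$ with $\theta_i$ clipped to $[\tilde\theta_i-\Delta/2,\tilde\theta_i+\Delta/2]$.

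Put $e_i=\Delta[\mu(\tilde\theta_i+\Delta/2)-\mu(\tilde\theta_i-\Delta/2)]$. Then $\mathbb E\sum_i\min(1,e_i)\le n\mathcal I(\Delta)+1$. So this sum is at most $S/50$ with probability at least $0.9$. Consider that event.

Let $V\subset\mathbb R^T$ be spanned by $\tilde x$ and the rows of $A_T$ with $e_i>1$. Reveal $T$, $\tilde x$, the projection of $g'$ onto $V$, and $\|g'\|$. These determine $\|x^0\|$. Conditionally, $x^0$ is uniform on a sphere in an affine space of dimension $d\ge0.9S$. Its radius is at least $\Delta/(2L)$, except with probability $e^{-cS}$. A ball of half that radius lies over a cap of angular radius $\pi/6$, so it has measure at most $e^{-3d/8}\le e^{-S/3}$.

The natural parameters of rows with $e_i>1$ are now known. Every other row has Kullback–Leibler divergence at most $e_i$ from $P_{\tilde\theta_i}$. The conditional mutual information between $x^0$ and $y$ is therefore at most $S/50$. Fano's inequality bounds the conditional probability of success by $(S/50+\log2)/(S/3)<0.1$. Adding the exceptional probabilities proves the claim. ∎

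Let $\Delta(M)$ solve $M\mathcal I(\Delta)=S$. In their respective ranges, Theorem 1 achieves error $L^{C_0}\Delta(K/L^{C_0})$, and Theorem 2 excludes error $\Delta(1000n)/(4L)$. Table I follows directly from (2).

TABLE I. The resolution $\Delta(M)$ for $M\ge CS$.

| Family | $\mathcal I(\Delta)$ | $\Delta(M)$ |
|---|---|---|
| Gaussian, unit variance | $\min(1,2\Delta^2)$ | $\asymp\sqrt{S/M}$ |
| Bernoulli, $R\ge1$ | $\asymp\min(\Delta^2,\Delta)/R$ for $\Delta\le R$ | $\asymp\sqrt{RS/M}+RS/M$ |
| Poisson | $\mathbb E\min(1,2\Delta e^{RZ}\sinh\Delta)$ | $\le e^{-Rq/2}$, where $P(Z>q)=S/M$ |

**Corollary 1 (sign measurements).** *Let $A$ be as in Theorem 1, let $S\ge L^{C_0}$, and let $x$ be uniform on the $S$-sparse unit vectors. A randomized decoder recovers $x$ from $\operatorname{sign}(Ax)$ with error at most $L^{3C_0}S/K$, with probability at least $1-2/m$.*

*Proof.* Take $R=m^3$, and let the decoder draw $\chi$ distributed as $\|g\|$. Then $x^0=R\chi x/\sqrt S$ is a typical signal of known norm. Its Bernoulli measurements can be coupled to agree with the signs, except with probability $n\mathbb Ee^{-R|Z|}\le m^{-2}$. Apply Theorem 1 with $\Delta=CRSL^{C_0}/K$ and divide the output by $\|x^0\|$. If $\Delta>R$, the claim is trivial. ∎

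The following examples explain the hypotheses and the form of the decoder.

1. *The signal cannot be arbitrary.* We adapt a standard example (see [9, Remark 4.4]). Take $x^\pm=R(e_1\pm e_2/2)$ and $y_i=\mathbf 1\{A_{i1}=1\}$. For both signals every Bernoulli divergence is at most $e^{-R/2}$, yet $\|x^+-x^-\|=R$. So the Bernoulli case of [25, Theorem 3] fails as stated. The proof of Lemma 2.1 there uses inequalities for both values of $y$, although only one value is observed.

2. *Bounded entries are not enough.* The matrix $\sqrt2\operatorname{diag}(A,A)$ satisfies (1) and has stable rank $2K$. Its sign measurements do not reveal the ratio between the norms of the two halves of the signal. This forces an error of order $S^{-1/2}$ however large $K$ is.

3. *The stable rank cannot be replaced by $n$.* Repeating every row preserves (1) and $K$, and adds nothing to sign measurements.

4. *Curvature can fail in sparse directions even for typical signals.* For rows of a Walsh–Hadamard matrix, a dyadic shift $h$ of $x^0$ satisfies $Ah=A_j\circ Ax^0$ for some $j$. The $2S$-sparse vector $x^0+h/2$ then has the same measured signs as $x^0$. This is why Step 1 first locates most of the support.

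### C. Near-independence of the measurements

Define
$$\rho=A_TA_T^\top/S,\qquad\Omega=\rho\circ\rho-\mathbf 1\mathbf 1^\top/S,\qquad N_0=nS/K,\qquad\eta^2=C(S/K+L/S).$$
Given $T$, the covariance of $\tau$ is $\rho$. By (3), $\Lambda\eta$ is smaller than any prescribed power of $1/L$ once $C_0$ is large.

**Lemma 1.** *Let $\delta\le L^{-3}$ be a fixed power of $1/L$, and let $k_\delta=\lfloor\delta^2S/L^4\rfloor$. The rows can be split into $p\le C\delta^{-4}n/K$ classes so that w.h.p. $\|\rho_{JJ}-I\|\le\delta$ for every subset $J$ of a class with $|J|\le k_\delta$. Also, w.h.p. $\|\Omega\|\le\eta^2n/S$.*

*Proof.* Apply the first part of (F1) to the rows divided by $\|A\|$, with $r=\lceil n/K\rceil$. On each class, $AA^\top/m$ has norm at most $4$. Its diagonal is $I$, so the second part of (F1) refines the classes until it is within $\delta/2$ of $I$ on each.

Apply (F2), with a small multiple of $\delta$, to random columns restricted to one class. For sampling with replacement, the supremum $X$ in (F2) exceeds $\delta/4$ with probability at most $2e^{-cL^4}$, and always $X\le m$. Applying (F3) to $(X-\delta/4)_+$ gives $X\le\delta/2$ w.h.p. without replacement, for all classes together.

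For the last assertion, note that
$$\Omega=S^{-2}\sum_{l\ne l'\in T}(A_l\circ A_{l'})(A_l\circ A_{l'})^\top. \tag{9}$$
Split $T$ at random into halves $T_1,T_2$, and let $W=\sum_{l\in T_2}(A_{T_1}A_{T_1}^\top)\circ(A_lA_l^\top)$. Then $0\preceq\Omega\preceq4S^{-2}\mathbb E[W\mid T]$.

Given $T_1$, each summand has norm at most $2n$, and its mean is dominated by $\frac2m(A_{T_1}A_{T_1}^\top)\circ(AA^\top)$. For positive semidefinite matrices, Schur's inequality gives $\|X\circ Y\|\le\|Y\|\max_iX_{ii}$. So this mean has norm at most $2Sn/K$. By (F3), $\|W\|\le C(S^2n/K+nL)$ except with probability $m^{-10}$. Since always $\|W\|\le2m^2$, Markov's inequality gives a bound of the same order for $\mathbb E[\|W\|\mid T]$ w.h.p. ∎

From now on $T$ is fixed and satisfies Lemma 1 for the finitely many values of $\delta$ used below.

Take $\delta=L^{-3}$, and let $h$ be supported on $T$ with $\|h\|\le1$. Any $k_\delta$ rows of a class contribute at most $2S$ to $\|Ah\|^2$. Therefore fewer than $k_\delta$ rows of each class have $|(Ah)_i|>L^6$, and
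$$\sum_i(Ah)_i^2\,\mathbf 1\{|(Ah)_i|>L^6\}\le2pS\le\Lambda N_0. \tag{10}$$

The next lemma is a moment bound under limited independence. Its important feature is that each vanishing Hermite coefficient gains a factor $L\sqrt\delta$.

**Lemma 2.** *Let $r\in\{1,5\}$ and $\beta=(L\sqrt\delta)^r$. Let the functions $f_i$ vanish outside $[-L,L]$ and satisfy $|f_i|\le B$ and $|\mathbb Ef_i(Z)H_d(Z)|\le Bm^{-3}$ for $d<r$. For $2\le q\le k_\delta/2$, with probability at least $1-e^{-q}$,*
$$\Big|\sum_if_i(\tau_i)\Big|\le C\beta\sum_i\mathbb E|f_i(Z)|+CBpq/\beta .$$

*Proof.* Assume $B=1$, and round $q$ up to an even integer. If $J$ lies in one class and $|J|\le q$, then in distribution
$$\tau_J=\sqrt{1-\delta}\,Z_J+\sqrt\delta\,V_J,$$
where $Z_J$ is standard Gaussian and $V_J$ is an independent Gaussian vector with covariance at most $2I$. Given $V_J$, the coordinates are independent. The density of $\tau_i$ relative to $N(0,1)$ is $M_{\sqrt\delta}(\cdot,V_i)$, where
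$$M_s(t,v)=\frac1{\sqrt{1-s^2}}\exp\frac{2stv-s^2(t^2+v^2)}{2(1-s^2)}=\sum_{d\ge0}\frac{s^d}{d!}H_d(t)H_d(v)$$
is Mehler's kernel.

Let $|t|\le L$ and $\zeta=L\sqrt\delta(2+|v|)$. We always have $M_{\sqrt\delta}(t,v)\le2e^{2\zeta}$. Moreover $|M_s(t,v)|\le C$ on the complex disc $|s|\le\sqrt\delta/\zeta$. If $\zeta\le1/2$, Cauchy's estimate shows that the terms of degree at least $r$ in $M_{\sqrt\delta}$ sum to at most $C\zeta^r$ in absolute value. If $\zeta>1/2$, we use $2e^{2\zeta}\le C\zeta^re^{2\zeta}$. Writing $e_i=\mathbb E|f_i(Z)|+1/m$, we obtain in both cases
$$|\mathbb E[f_i(\tau_i)\mid V_J]|\le C\beta e_i\,e^{V_i^2/8},\qquad\mathbb E[|f_i(\tau_i)|^j\mid V_J]\le Ce_i\,e^{V_i^2/8}\quad(j\ge2).$$
Since $\mathbb Ee^{\|V_J\|^2/8}\le2^{|J|/2}$, it follows that
$$\Big|\mathbb E\prod_{i\in J}f_i(\tau_i)^{j_i}\Big|\le\prod_{j_i=1}C\beta e_i\prod_{j_i\ge2}Ce_i .$$

Let $X$ be the sum of $f_i(\tau_i)$ over one class, and let $M$ be the corresponding sum of the $e_i$. The multinomial formula gives, for $0<u\le1$,
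$$\mathbb EX^q\le q!\,u^{-q}\prod_i\Big(1+C\beta e_iu+Ce_i\sum_{j\ge2}\frac{u^j}{j!}\Big)\le q!\,u^{-q}e^{CM(\beta u+u^2)}.$$
Choose $u=\min\{1,q/(\beta M),\sqrt{q/M}\}$. Then
$$(\mathbb EX^q)^{1/q}\le C(q+\beta M+\sqrt{qM})\le C(\beta M+q/\beta).$$
Sum over the $p$ classes and apply Markov's inequality. ∎

Let $0\le f\le1$, and fix a set $J$ of rows. Apply Lemma 2 with $r=1$ and $\delta=L^{-3}$ to $(f-\mathbb Ef(Z))\mathbf 1_{[-L,L]}$. For $2\le q\le S/(4L^{10})$, with failure probability at most $e^{-q}$,
$$\Big|\sum_{i\in J}f(\tau_i)-|J|\,\mathbb Ef(Z)\Big|\le\tfrac12|J|\,\mathbb Ef(Z)+\Lambda qn/K. \tag{11}$$

We also use Maurey's empirical method, as in [24]. For $\gamma\le a$, there is a set of at most $\exp(CL^2a^2/\gamma^2)$ vectors $z'$ such that every $z$ with $\|z\|_1\le a$ has $\|A(z-z')\|_\infty\le\gamma$ for one of them. Indeed, average $\lceil CLa^2/\gamma^2\rceil$ independent vectors from $\{0,\pm ae_j\}$ with mean $z$, and apply Hoeffding's inequality to each row.

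**Lemma 3.** *Let $0\le f\le1$, $1\le B\le a$ and $a^2\le S/L^{13}$. Then w.h.p., for all $z$ with $\|z\|_1\le a$,*
$$\sum_{(Az)_i\ge B}f(\tau_i)\le2\,\mathbb Ef(Z)\,\#\{i:(Az)_i\ge B/2\}+\Lambda N_0/B^2,$$
$$\sum_{(Az)_i\ge B/2}f(\tau_i)\ge\tfrac12\mathbb Ef(Z)\,\#\{i:(Az)_i\ge B\}-\Lambda N_0/B^2 .$$

*Proof.* Take $\gamma=B/4$ above. The set $J=\{i:(Az')_i\ge3B/4\}$ lies between the two level sets of $Az$. Apply (11) to all such $J$, with $q=CL^2a^2/B^2$. ∎

### D. Linear and quadratic estimates

We first treat the Hermite components of low degree.

**Lemma 4.** *Let $\mathcal V\subset[-1,1]^n$ be a fixed set of at most $e^q$ vectors, where $q\ge L$. W.h.p. the following hold for all $v\in\mathcal V$ and all $h$ supported on $T$ with $\|h\|\le1$.*

(a) *For $2\le d\le4$: $\ \|A^\top H_d(\tau)\|_{(S)}\le\Lambda\eta n$.*

(b) *For $1\le d\le4$: $\ |\sum_iH_d(\tau_i)(Ah)_i^2|\le4n|\langle\bar x,h\rangle|+\Lambda\eta n$.*

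(c) *For $1\le d\le4$:*
$$\Big|\sum_iH_d(\tau_i)v_i^2\Big|+\Big|\sum_iH_d(\tau_i)v_i(Ah)_i\Big|\le n|\langle\bar x,h\rangle|+Cn\big(\eta+L^3\sqrt{q/S}\big).$$

*Proof.* By (9) and Lemma 1, every $v\in\mathbb R^n$ satisfies
$$\Big\|A_T^\top\operatorname{diag}(v)A_T-\Big(\sum_iv_i\Big)I\Big\|_F^2=S^2v^\top\Omega v\le\eta^2nS\|v\|^2. \tag{12}$$
We have $\|\rho\|\le2n/S$, and $\rho^{\circ d}=\rho^{\circ(d-2)}\circ\Omega+\rho^{\circ(d-2)}/S$ for $d\ge3$. Schur's inequality then gives
$$\|\rho^{\circ d}\|\le2n/S\quad(d\ge1),\qquad\|\rho^{\circ d}\|\le3\eta^2n/S\quad(d\ge3). \tag{13}$$

(a) For each column and $2\le d\le4$,
$$\mathbb E\langle A_j,H_d(\tau)\rangle^2=d!\,A_j^\top\rho^{\circ d}A_j\le C(\eta^2n^2+\langle A_j,\mathbf 1\rangle^2)/S .$$
Apply hypercontractivity to every column, and use $\|A^\top\mathbf 1\|_{(S)}\le2n$, which follows from (1). This proves (a). The same variance bound gives $\mathbb E\|A_T^\top H_d(\tau)\|^2\le C\eta^2n^2$.

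(b) Regard $\bar x$ and $h$ as vectors in $\mathbb R^T$. Put $b_1=A_T^\top\mathbf 1$, $b_2=2n\bar x$ and $b_3=b_4=0$. The last bound, together with (12) for $v=\mathbf 1$, shows that
$$\mathbb E\|dA_T^\top H_{d-1}(\tau)-b_d\|^2\le C\eta^2n^2\qquad(1\le d\le4).$$
Define
$$Q_d=A_T^\top\operatorname{diag}(H_d(\tau))A_T-\Sigma_d,$$
where $\Sigma_1=\bar xb_1^\top+b_1\bar x^\top$, $\Sigma_2=2n\bar x\bar x^\top$ and $\Sigma_3=\Sigma_4=0$.

Let $\partial_l$ denote differentiation in $\bar x_l$. The matrix with columns $(\partial_lQ_d)h$ is
$$A_T^\top\operatorname{diag}(v)A_T-\langle b_d,h\rangle I-b_dh^\top,\qquad v=dH_{d-1}(\tau)\circ A_Th .$$
Apply (12), and take the supremum over unit $h$. This gives
$$\Big\|\frac1S\sum_l(\partial_lQ_d)^2\Big\|\le C\Big(\eta^2n^2\|H_{d-1}(\tau)\|_\infty^2+\|dA_T^\top H_{d-1}(\tau)-b_d\|^2+\frac{\|b_d\|^2}S\Big).$$
The right side has mean at most $CL^3\eta^2n^2$. Also $\|\mathbb EQ_d\|\le2n/S$. The three parts of (F4) now give $\|Q_d\|\le\Lambda\eta n$ w.h.p. Finally, $|h^\top\Sigma_dh|\le4n|\langle\bar x,h\rangle|$.

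(c) Consider the two functions of $g$ given by
$$\Big|\sum_iH_d(\tau_i)v_i^2\Big|\qquad\text{and}\qquad\Big\|A_T^\top(H_d(\tau)\circ v)-\mathbf 1\{d=1\}\Big(\sum_iv_i\Big)\bar x\Big\|.$$
By (12) and (13), both have second moment at most $C\eta^2n^2$. On the convex set $\{\|\tau\|_\infty\le L\}$, both are $CL^3n/\sqrt S$-Lipschitz. Their Lipschitz extensions have median at most $C\eta n$. Gaussian concentration and a union bound over $\mathcal V$ finish the proof. ∎

Suppose $|F|\le1$ and $F$ vanishes outside $[-L,L]$. Put
$$c_d=\mathbb E[F(Z)H_d(Z)]/d!,\qquad F^\sharp=\Big(F-\sum_{d\le4}c_dH_d\Big)\mathbf 1_{[-L,L]}.$$
Then, for $d\le4$,
$$|c_d|+\mathbb E|F^\sharp(Z)|\le CL^4\,\mathbb E|F(Z)|,\qquad|F^\sharp|\le CL^4,\qquad|\mathbb EF^\sharp(Z)H_d(Z)|\le e^{-L^2/4}. \tag{14}$$
Thus Lemma 2 applies with $r=5$ to bounded multiples of $F^\sharp$.

In the next two proofs we use blocks of size $s=\lfloor\delta^2S/L^6\rfloor$. We also use an $m^{-2}$-net of the $s$-sparse unit vectors, of size at most $e^{4sL}$. Passing to a net point changes $Az$ by at most $1$ in $l_1$. We write $[v]_B$ for $v$ clipped entrywise to $[-B,B]$.

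**Lemma 5.** *Let $\varepsilon$ be a fixed power of $1/L$, and let $F$ be as above. Then w.h.p.*
$$\|A^\top(F(\tau)-c_0\mathbf 1-c_1\tau)\|_{(S)}\le\varepsilon n\,\mathbb E|F(Z)|+\Lambda N_0 .$$

*Proof.* Write $M=n\mathbb E|F(Z)|$. By Lemma 4(a), degrees $2$, $3$ and $4$ contribute at most $\Lambda\eta M\le\varepsilon M/2$.

Let $\delta\le L^{-4}$, $\beta=L^5\delta^{5/2}$ and $B=1/\beta$. Apply Lemma 2 on the net with $q=k_\delta/2$, using $\|Az\|_1\le2n$. For all $s$-sparse unit $z$ this gives
$$|\langle F^\sharp(\tau),[Az]_B\rangle|\le C\beta L^4M+\Lambda N_0 .$$

For each level $B'=2^jB\le\sqrt s$, at most $6n/B'^2$ rows have $|(Az)_i|\ge B'/2$. Apply Lemma 3 to $\pm z$ and $|F^\sharp|/(CL^4)$. The entries exceeding $B$ then contribute at most
$$\sum_{B'}2B'\,\frac{CL^4M+\Lambda N_0}{B'^2}\le C\beta L^4M+\Lambda N_0 .$$

An $S$-sparse unit vector splits into $s$-sparse blocks whose norms sum to at most $2L^3/\delta$. Hence
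$$\|A^\top F^\sharp(\tau)\|_{(S)}\le CL^{12}\delta^{3/2}M+\Lambda N_0 .$$
Choose $\delta$ so that $CL^{12}\delta^{3/2}\le\varepsilon/2$. ∎

**Lemma 6.** *Let $0\le f\le1$ and $\bar f=\mathbb Ef(Z)$. Let $\mathcal V\subset[-8L^6,8L^6]^n$ be a fixed set of at most $\exp(S/L^{120})$ vectors. Then w.h.p.*
$$\Big|\sum_i(f(\tau_i)-\bar f)(Ah+v)_i^2\Big|\le\frac{n\bar f}{100}+\Lambda N_0$$
*for all $v\in\mathcal V$ and all $h$ supported on $T$ with $\|h\|\le1$ and $|\langle\bar x,h\rangle|\le L^{-11}$.*

*Proof.* Expand $F=f\mathbf 1_{[-L,L]}$ as in (14). We have $|c_0-\bar f|\le e^{-L^2/4}$. By Lemma 4(b) and (c), degrees $1$ to $4$ contribute at most
$$CL^4n\bar f\,(L^6L^{-11}+\Lambda\eta+L^{15}L^{-60})\le Cn\bar f/L .$$

For $F^\sharp$, take $\delta=L^{-56}$. Split $h$ into at most $4L^6/\delta^2$ blocks $h_j$, each $s$-sparse. Let $z_j$ be a net point next to $h_j/\|h_j\|$, and put $v_j=[Az_j]_{L^6}$. By (10),
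$$Ah=\sum_j\|h_j\|v_j+e,\qquad\|e\|_1+\|e\|^2\le\Lambda N_0 .$$
The entries of $v+\sum_j\|h_j\|v_j$ are bounded by $\Lambda$. So deleting $e$ changes the sum under study by at most $\Lambda N_0$.

Apply Lemma 2, with $q=k_\delta/2$, to every pair $v',v''$ taken from $\mathcal V$ or from the clipped images of the net. There are at most $4e^{8sL}\le e^{k_\delta/4}$ pairs, and for each of them
$$\Big|\sum_iF^\sharp(\tau_i)v_i'v_i''\Big|\le CL^{21}\delta^{5/2}n\bar f+\Lambda N_0 .$$
Expanding the square multiplies this by $(1+\sum_j\|h_j\|)^2\le CL^6/\delta^2$. The total is
$$CL^{27}\delta^{1/2}n\bar f+\Lambda N_0=Cn\bar f/L+\Lambda N_0 .\qquad∎$$

The last step explains why five Hermite coefficients are removed: the gain $\delta^{5/2}$ must exceed the loss $\delta^{-2}$ from splitting into blocks.

### E. The loss, the first estimate and the tube constraint

**Lemma 7.** *Work in units in which $R\ge L^3$ and $K\mathcal I(1)\ge SL^{C_0}$. Let $\xi_i=G(y_i)-\nu(\theta_i)$.*

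(a) *We have $0\le\nu(t+1)-\nu(t)\le C$, $\ 0\le w\le C$, $\ |w'|\le w$ and $\Psi'-\nu=w'$.*

(b) *We have $N\asymp n\mathbb E\nu'(RZ)\ge cn\mathcal I(1)/L\ge cL^{C_0-1}N_0$. Also $n\mathbb Ew(RZ+u)\ge cN$ for $|u|\le R/L$.*

(c) *W.h.p. $\|A^\top\xi\|_\infty\le L\sqrt N$.*

*Proof.* (a) Since $\mathbb E_te^{y}=e^{\psi(t+1)-\psi(t)}\le e^{\mu(t+1)}$, and similarly for $-y$,
$$P_t(y\ge\mu(t+1)+z)\le e^{-z},\qquad P_t(y\le\mu(t-1)-z)\le e^{-z}. \tag{15}$$
The function $G$ is nondecreasing and $1$-Lipschitz, and it increases by at most $4$ on each interval $[\mu(j),\mu(j+1)]$. Hence
$$P_t(|G(y)-G(\mu(t))|>8+z)\le2e^{-z}.$$
This bounds the increments of $\nu$, and therefore $w$. The same properties of $G$ give
$$\operatorname{Var}_tG(y)\le\min\{C,\operatorname{Cov}_t(G(y),y)\}=\min\{C,\nu'(t)\}. \tag{16}$$
The kernel $\frac12e^{-|t|}$ equals the absolute value of its derivative, and it is the fundamental solution of $1-d^2/dt^2$. This gives the last two assertions of (a).

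(b) We first show that for every $t$,
$$\nu(t+4)-\nu(t-4)\ge\frac{\min\{1,\mu(t+1)-\mu(t-1)\}}{5L}-m^{-5}. \tag{17}$$

Suppose that some interval $[j,j+1]$ meeting $[t-2,t+2]$ has $\mu(j+1)-\mu(j)\ge4$. Let $G_j\in[0,4]$ be the part of $G$ accumulated on $[\mu(j),\mu(j+1)]$. By (15), $\mathbb E_{j-1}G_j\le1$ and $\mathbb E_{j+2}G_j\ge3$. Means of nondecreasing functions, such as $G$ and $G-G_j$, increase with the natural parameter. So the left side of (17) is at least $2$.

Otherwise, let $s\in[t-1,t+1]$ and $Y=y-\mu(s)$. Then $G$ has slope one on $[\mu(s)-2,\mu(s)+2]$, and (15) gives $P_s(|Y|>8+z)\le2e^{-z}$. Therefore
$$\nu'(s)\ge\mathbb E_s\big[|Y|\min(|Y|,2)\big]\ge\frac{\mathbb E_s[Y^2\mathbf 1\{|Y|\le10L\}]}{5L}\ge\frac{\mu'(s)-m^{-5}}{5L}.$$
Integrating over $s$ proves (17).

For $|u|\le R/L$, the densities of $RZ+u$ and $RZ$ differ by a factor of at most $e^2$ on $[-RL,RL]$. Both $\nu'$ and $w$ have bounded integrals over unit intervals. So such a shift changes their Gaussian means by at most a constant factor and an additive $m^{-5}$. The convolution kernel puts mass at most $e^{-L^2}$ on $|u|>R/L$. Now average (17) at $t=RZ$. Since $\mathcal I(1)\ge1/m$, the additive errors are absorbed, and (b) follows.

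(c) By (11), (16) and (b), w.h.p. $\sum_i\operatorname{Var}(\xi_i\mid\theta)\le CN$. Given $\theta$, the $\xi_i$ are independent and centered, with uniform exponential tails. Truncate them at $CL$ and apply Bernstein's inequality to each column. This gives $\|A^\top\xi\|_\infty\le C(\sqrt{NL}+L^2)\le L\sqrt N$. ∎

By part (b), $\Lambda N_0/N$ is smaller than any prescribed power of $1/L$ once $C_0$ is large.

**Lemma 8.** *W.h.p. the output of Step 1 satisfies $\|z-\bar x\|\le L^{-185}$, and (6) holds.*

*Proof.* Since $\mathcal I$ is nondecreasing, Lemma 7 applies in the units of Step 1, where $R=L^3$. Put $F_0(t)=\nu(Rt)-\mathbb E\nu(RZ)$. Then $\mathbb EF_0(Z)=0$ and $\mathbb E[ZF_0(Z)]=\kappa$. By (F4), $\mathbb E|F_0(Z)|\le C\kappa$. Also $|F_0(t)|\le CL^3(1+|t|)$.

We have $b=A\bar x+e$, where $\kappa e=\xi+F_0(\tau)-\kappa\tau$. Apply Lemma 5 to $F_0\mathbf 1_{[-L,L]}/(CL^4)$ with $\varepsilon=L^{-186}$. The truncation changes the first two Hermite coefficients by at most $e^{-L^2/4}$. Together with Lemma 7(c), this yields $\|A^\top e\|_{(2S)}\le C\varepsilon n$.

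Let $z^+$ keep the $S$ largest entries of a vector $v$, on a set $T^+$. Since $\|v_{T\setminus T^+}\|\le\|v_{T^+\setminus T}\|$, we have $\|z^+-\bar x\|\le\sqrt3\,\|(v-\bar x)_{T\cup T^+}\|$, as in [12]. By (1), each thresholding step therefore satisfies
$$\|z^+-\bar x\|\le\tfrac{\sqrt3}2\|z-\bar x\|+C\varepsilon .$$
After $\lceil L\rceil$ steps the error is at most $C\varepsilon\le L^{-185}$. This also gives the first part of (6).

By Chernoff's bound, w.h.p. at most $k/2$ coordinates of $g$ are smaller than $k/(4S)$ in absolute value. If $|T\setminus\hat T|>k$, we would then have $\|z-\bar x\|^2\ge(k/S)^3/32>L^{-370}$, a contradiction. ∎

**Lemma 9.** *In the units of Step 2, inequalities (7) and (8) hold w.h.p. for all $h$ as specified there.*

*Proof of (7).* By Lemma 7(a), $\nabla\Phi(x^0)=A^\top(w'(\theta)-\xi)$. Since $\|h\|\le1$ and $\|h\|_1\le2\sqrt S$,
$$|\langle\nabla\Phi(x^0),h\rangle|\le3\|\nabla\Phi(x^0)\|_{(S)} .$$
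The noise contributes at most $L\sqrt{NS}\le NL^{-12}$ to this norm.

Gaussian integration by parts gives $\mathbb E[w'(RZ)H_d(Z)]=R^{-1}\mathbb E[w(RZ)H_{d+1}(Z)]$. So the coefficients $c_0,c_1$ of $w'(R\,\cdot)\mathbf 1_{[-L,L]}$ are at most $CL^2N/(nR)+e^{-L^2/4}$ in absolute value. By (1), $\|A^\top\mathbf 1\|_{(S)}$ and $\|A^\top\tau\|_{(S)}$ are at most $4n$. As $R\ge L^{C_0}/2$, these two components contribute at most $NL^{-12}$.

Finally, $n\mathbb E|w'(RZ)|\le N$. Lemma 5 with $\varepsilon=L^{-12}$ bounds the remainder by $CNL^{-12}$, and (7) follows.

*Proof of (8).* The left side of (8) is $\sum_iD(\theta_i,\sigma(Ah)_i)$, where
$$D(t,u)=\int_0^u(u-s)\,w(t+s)\,ds$$
is the Bregman divergence of $\Psi$. It increases as $u$ moves away from $0$ in either direction. Since $|w'|\le w$,
$$D(t,u)\ge\tfrac16w(t)\min(u^2,1). \tag{18}$$
Put $a=Ah_T$, $z=h_{T^c}$ and $B=8L^6$, so that $2B\sigma=1$. We distinguish two cases according to whether $Az$ has substantial energy in large entries.

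*Case 1: $\sum_i(Az)_i^2\mathbf 1\{|(Az)_i|>B\}\le10^{-4}n$.*

Split $z$ into blocks of size $S$ in decreasing order of magnitude. The norms of all blocks after the first sum to at most $4\sqrt{k/S}$. Hence (1) gives $\|Ah\|\ge0.69\sqrt n$.

Choose a Maurey approximation $z'$ with $\|A(z-z')\|_\infty\le0.01$, and let $v=[Az']_B$. There are at most $e^{CkL^2}\le\exp(S/L^{120})$ possible vectors $v$, and $\|a+v\|\ge0.67\sqrt n$. Apply Lemma 6 to a constant multiple of $w(R\,\cdot)$. Then use (10) to discard the rows with $|a_i|>L^6$. We obtain
$$\sum_{|a_i|\le L^6}w(\theta_i)(a_i+v_i)^2\ge0.43N-\Lambda N_0\ge0.42N .$$
On the remaining rows, $|a_i+v_i|\le\min\{|(Ah)_i|,2B\}+0.01$. By (11), $\sum_iw(\theta_i)\le2N$. Therefore
$$\sum_iw(\theta_i)\min\{|(Ah)_i|,2B\}^2\ge N/5 .$$
By (18), the left side of (8) is at least $N\sigma^2/30$.

*Case 2: the opposite inequality holds.*

There are a level $B'=2^jB\le4\sqrt k$ and a sign, which we take to be positive, such that
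$$\#\{i:(Az)_i\ge B'\}\ge\frac{cn}{LB'^2}.$$
The negative sign is treated in the same way. By (10), at most $\Lambda N_0/B'^2$ rows have $|a_i|>B'/4$. Since $n\ge L^{C_0}N_0$, some row has $(Ah)_i\ge3B'/4$. The assumption $\sigma\|Ah\|_\infty\le2RL$ then shows that $u=\sigma B'/4$ is at most $RL$.

Let $f(t)=D(Rt,u)/(Cu^2)$, with $C$ chosen so that $0\le f\le1$. By Lemma 7(b),
$$n\,\mathbb Ef(Z)\ge cN\min\{1,R/(Lu)\}\ge cN/L^2 .$$
Apply Lemma 3 to each of the $O(L)$ possible levels and signs. After discarding the rows with $|a_i|>B'/4$, we get
$$\sum_{(Az)_i\ge B'/2,\ |a_i|\le B'/4}f(\tau_i)\ge\frac{cN/L^3-\Lambda N_0}{B'^2}\ge\frac{cN}{2L^3B'^2}.$$
Each of these rows has $\sigma(Ah)_i\ge u$. Multiplying by $Cu^2$ shows that the left side of (8) is at least $cN\sigma^2/L^3\ge N\sigma^2/L^4$. ∎

## IV. Summary

For $\pm1$ matrices and typical signals of at least polylogarithmic sparsity, the standard RIP condition and the inequality $K\mathcal I(\Delta)\ge S\operatorname{polylog}m$ give recovery to within $\Delta\operatorname{polylog}m$, provided the signal norm is known to within $\Delta$. This holds for every natural exponential family with parameter space $\mathbb R$ and at every signal strength. When $K\ge n/\operatorname{polylog}m$, no $\pm1$ matrix and no decoder can do better, apart from polylogarithmic factors in the error and the number of measurements.

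Several questions remain. Our logarithmic exponents are large, and we have not tried to reduce them. We do not treat non-Gaussian coefficients, compressible signals, or families with a restricted parameter space. Some information about the norm is unavoidable in general, because strong Bernoulli measurements reveal little about scale. Except for sign measurements, we have not proved that the direction alone can be recovered at the same rate without it.

## References

[1] A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 441, 2014.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 4, 2010.

[3] Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[4] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994.

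[5] E. Candès and Y. Plan. Near-ideal model selection by $l_1$ minimization. *Ann. Statist.*, 37, 2009.

[6] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[7] H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

[8] J. Chen and M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

[9] S. Dirksen, H. C. Jung, and H. Rauhut. One-bit compressed sensing with partial Gaussian circulant matrices. arXiv:1710.03287.

[10] S. Dirksen and S. Mendelson. Robust one-bit compressed sensing with partial circulant matrices. arXiv:1812.06719.

[11] R. Dudeja, S. Sen, and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory*, 70, 2024.

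[12] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*, Chapter 6. Birkhäuser, 2013.

[13] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738. The comparison argument is due to [15].

[14] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. In *Proc. COLT*, 2024.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] M. Lerasle and A. Roche. Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

[18] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

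[19] N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. arXiv:2207.03427.

[20] N. Matsumoto and A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

[21] S. Negahban, P. Ravikumar, M. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 27, 2012.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[23] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 62, 2016.

[24] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

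[25] I. Rish and G. Grabarnik. Sparse signal recovery with exponential-family noise. IBM Research Report RC24836, 2009.

[26] J. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25, 2008.

[27] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011.

[28] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

[29] C. Xu and L. Jacques. Quantized compressive sensing with RIP matrices: The benefit of dithering. arXiv:1801.05870.
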